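# A short convergence proof for an alternating proximal gradient algorithm for low-rank and mix-sparse matrix decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wang and Wang proved that, under the Kurdyka–Łojasiewicz (KŁ) property, their alternating proximal gradient algorithm (APGP) converges to a critical point of a low-rank and mix-sparse decomposition model. We give a simpler, self-contained proof based on two observations. First, one full iteration minimizes the objective plus an explicit quadratic. Second, the sum of the distance to an accumulation point, the last step length and a multiple of the desingularized objective gap cannot increase once it is small. The proof needs no uniformized KŁ property, no induction on partial sums, no Cauchy criterion and no calculus of limiting subgradients. Finite length and the convergence rates follow from the same estimate.

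**Keywords:** Low-rank and mix-sparse decomposition; alternating proximal gradient algorithm; Kurdyka–Łojasiewicz property; Lyapunov function

**Mathematics Subject Classification:** 90C26, 65K10, 49J52

## 1. Introduction

This note concerns the matrix decomposition model

$$
\min_{L,S\in\mathbb R^{m\times n}}\ \mathcal M(L,S):=\frac{\varrho}{2}\|D-L-S\|_F^2+\mathcal F(L)+\mathcal H(S),\tag{1.1}
$$

in which $D\in\mathbb R^{m\times n}$ is given and

$$
\mathcal F(L)=\lambda_1\sum_i\sigma_i(L)^p,\qquad \mathcal H(S)=\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0}.
$$

Here $\varrho,\lambda_1,\lambda_2,\lambda_3>0$ and $0<p<1$. The $\sigma_i(L)$ are the singular values of $L$, while $\|S\|_0$ and $\|S\|_{2,0}$ are the numbers of nonzero entries and nonzero columns of $S$. Zhang, Wang and Wang [1] introduced this nonconvex variant of robust principal component analysis together with the APGP algorithm. Their main theorem [1, Theorem 3.4] says that if $\mathcal M$ is a KŁ function, then the whole sequence of iterates converges to a critical point.

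Arguments of this type go back to Łojasiewicz [2]. They were adapted to descent methods by Absil, Mahony and Andrews [3] and to proximal methods by Attouch and Bolte [4]. The difficulty is that the KŁ inequality is local: it controls the steps only while the iterates stay in a neighborhood, and one must prove that they do stay. There are two standard solutions.

The first is a capture argument, used by Attouch, Bolte, Redont and Soubeyran [5] and by Attouch, Bolte and Svaiter [6]; see also [7, 8]. One restarts the sequence near an accumulation point and proves, by induction on the partial sums of the step lengths, that it remains in a ball. The second is due to Bolte, Sabach and Teboulle [9] and is followed in [1]. It replaces the induction by a study of the set of all accumulation points and a lemma that makes the KŁ inequality uniform near that set. Both routes then prove that the sequence has finite length and conclude by the Cauchy criterion.

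Our proof makes two changes.

1. We obtain localization and convergence together from the monotonicity of one scalar sequence, (3.7) below. This replaces the capture or uniformization step, as well as the summation and the Cauchy argument.
2. We write both block updates as one minimization property, (3.3) below. It yields sufficient decrease, the subgradient bound, convergence of the objective values and criticality.

Several ingredients are borrowed. The one-step estimate (3.9) is the classical one [5, (25)], and the quantity (3.7) is modeled on the smallness condition imposed on the starting point in [5, (16)]. Passing to the limit in a proximal subproblem to obtain regular stationarity is known for the proximal gradient method; see Pauwels [10, Theorem 4]. Upgrading a convergent subsequence by monotonicity is the familiar Fejér argument of convex optimization [11, Chapter 5]. The contribution is the shorter argument assembled from these ideas, which we have not seen elsewhere. All the ingredients are proved below.

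Section 2 fixes the definitions. Section 3 recalls the algorithm, proves the convergence theorem and the rates, and compares the proof with earlier ones. Section 4 concludes.

## 2. Notations and preliminaries

We write $X=(L,S)$ and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, both for matrices and for pairs of matrices. Put $\mathcal L(L,S):=\frac\varrho2\|D-L-S\|^2$. The functions $\mathcal L$ and $\mathcal F$ are continuous, and $\mathcal H$ is a positive combination of characteristic functions of open sets. Thus $\mathcal M$ is nonnegative and lower semicontinuous.

**Definition 2.1.** [12] Let $f$ be a proper lower semicontinuous function on a Euclidean space, finite at $Y$. The *regular subdifferential* $\hat\partial f(Y)$ consists of all $G$ such that

$$
f(X)\ge f(Y)+\langle G,X-Y\rangle+o(\|X-Y\|)\quad\text{as }X\to Y.
$$

The *limiting subdifferential* $\partial f(Y)$ consists of all limits of sequences $G^j\in\hat\partial f(Y^j)$ with $Y^j\to Y$ and $f(Y^j)\to f(Y)$. The point $Y$ is *critical* if $0\in\partial f(Y)$.

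We need only Fermat's rule: if $E$ is differentiable, then

$$
Y\text{ minimizes }f+E\quad\Longrightarrow\quad-\nabla E(Y)\in\hat\partial f(Y)\subseteq\partial f(Y).\tag{2.1}
$$

Indeed, $f(X)-f(Y)\ge E(Y)-E(X)=\langle-\nabla E(Y),X-Y\rangle+o(\|X-Y\|)$.

**Definition 2.2.** (KŁ property [5]) The function $f$ has the *KŁ property* at a point $X^*$ with $\partial f(X^*)\neq\emptyset$ if there are $\varepsilon,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ such that:

(i) $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$;

(ii) whenever $\|X-X^*\|<\varepsilon$ and $0<f(X)-f(X^*)<\eta$,

$$
\varphi'\big(f(X)-f(X^*)\big)\operatorname{dist}\big(0,\partial f(X)\big)\ge1.\tag{2.2}
$$

If this holds at every such point $X^*$, then $f$ is a *KŁ function*.

## 3. APGP algorithm and convergence analysis

### 3.1. Scheme of the algorithm

From an arbitrary $X^0=(L^0,S^0)$, APGP generates $X^k=(L^k,S^k)$ by

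$$
\begin{aligned}
L^{k+1}&\in\arg\min_L\ \langle L-L^k,\nabla_L\mathcal L(L^k,S^k)\rangle+\tfrac1{2\gamma_1}\|L-L^k\|^2+\mathcal F(L),\\
S^{k+1}&\in\arg\min_S\ \langle S-S^k,\nabla_S\mathcal L(L^{k+1},S^k)\rangle+\tfrac1{2\gamma_2}\|S-S^k\|^2+\mathcal H(S).
\end{aligned}\tag{3.1}
$$

Both objectives are lower semicontinuous and coercive, so minimizers exist, and any of them may be chosen. As in [1, Section 3.2], the analysis concerns the infinite sequence of exact updates (3.1), without the stopping test and the approximate SVD used in computations.

### 3.2. Convergence analysis

The following condition is in force throughout.

**Assumption 3.1.** $0<\gamma_1,\gamma_2<1/\varrho$.

Every Lipschitz modulus of $\nabla_L\mathcal L(\cdot,S)$ or $\nabla_S\mathcal L(L,\cdot)$ is at least $\varrho$, so this covers all step sizes allowed in [1]. Define the positive constants

$$
\alpha:=\frac1{\gamma_1}-\varrho,\qquad\beta:=\frac1{\gamma_2}-\varrho,\qquad a:=\frac12\min\{\alpha,\beta\},\qquad b:=\varrho+\max\{\alpha,\beta\},
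$$

the step lengths $s_k:=\|X^k-X^{k-1}\|$, and the quadratics

$$
E_k(L,S):=\frac\alpha2\|L-L^k\|^2+\frac\beta2\|S-S^k\|^2-\varrho\langle L-L^{k+1},S-S^k\rangle.\tag{3.2}
$$

**Lemma 3.2.** *For every $k\ge0$,*

$$
X^{k+1}\ \text{minimizes}\ \mathcal M+E_k.\tag{3.3}
$$

*Consequently,*

$$
\mathcal M(X^{k+1})+as_{k+1}^2\le\mathcal M(X)+E_k(X)\quad\text{for all }X,\tag{3.4}
$$

$$
\operatorname{dist}\big(0,\partial\mathcal M(X^{k+1})\big)\le bs_{k+1}.\tag{3.5}
$$

*Proof.* In each block, $\mathcal L$ is quadratic with Hessian $\varrho I$. Up to additive constants, the two objectives in (3.1) are therefore

$$
\mathcal L(L,S^k)+\mathcal F(L)+\frac\alpha2\|L-L^k\|^2\quad\text{and}\quad\mathcal L(L^{k+1},S)+\mathcal H(S)+\frac\beta2\|S-S^k\|^2.
$$

The pair $X^{k+1}$ minimizes their sum. This sum is $\mathcal M+E_k$ plus a constant, because expanding the squares gives

$$
\mathcal L(L,S^k)+\mathcal L(L^{k+1},S)=\mathcal L(L,S)+\mathcal L(L^{k+1},S^k)-\varrho\langle L-L^{k+1},S-S^k\rangle.
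$$

This proves (3.3). Writing $(A,B):=X^{k+1}-X^k$, we have

$$
E_k(X^{k+1})=\frac\alpha2\|A\|^2+\frac\beta2\|B\|^2\ge as_{k+1}^2,\qquad
\|\nabla E_k(X^{k+1})\|=\|(\alpha A-\varrho B,\ \beta B)\|\le bs_{k+1}.
$$

The first estimate gives (3.4), and the second gives (3.5) by (2.1). □

**Lemma 3.3.** *The sequence $\{X^k\}$ is bounded, and*

$$
as_{k+1}^2\le\mathcal M(X^k)-\mathcal M(X^{k+1})\to0.\tag{3.6}
$$

*Every accumulation point $X^*$ is critical and satisfies $\mathcal M(X^k)\downarrow\mathcal M(X^*)$.*

*Proof.* Take $X=X^k$ in (3.4). Since $E_k(X^k)=0$, the values $\mathcal M(X^k)$ decrease to a limit $\mu\ge0$, and (3.6) holds. The bound $\mathcal F(L^k)+\mathcal L(X^k)\le\mathcal M(X^0)$ shows that $L^k$ and $D-L^k-S^k$ are bounded, hence so is $X^k$.

Let $X^{k_j}\to X^*=(L^*,S^*)$. By (3.6), also $X^{k_j+1}\to X^*$. Thus $E_{k_j}$ converges pointwise to the quadratic $E_*$ obtained from (3.2) by replacing $L^k,L^{k+1},S^k$ with $L^*,L^*,S^*$. Both $E_*$ and $\nabla E_*$ vanish at $X^*$. Lower semicontinuity and (3.4) give

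$$
\mathcal M(X^*)\le\mu\le\mathcal M(X)+E_*(X)\quad\text{for all }X.
$$

Taking $X=X^*$ shows that $\mu=\mathcal M(X^*)$. The same display says that $X^*$ minimizes $\mathcal M+E_*$, so $0\in\hat\partial\mathcal M(X^*)$ by (2.1). □

Applying (2.1) to one block at a time in the last step gives $-\nabla_L\mathcal L(X^*)\in\partial\mathcal F(L^*)$ and $-\nabla_S\mathcal L(X^*)\in\partial\mathcal H(S^*)$. This is the blockwise form of criticality written in [1, (2.1)].

By Lemma 3.3, accumulation points exist and $\partial\mathcal M$ is nonempty at each of them. The next theorem therefore applies whenever $\mathcal M$ is a KŁ function, and so it contains [1, Theorem 3.4].

**Theorem 3.4.** *Suppose that $\mathcal M$ has the KŁ property at one accumulation point $X^*$ of a sequence $\{X^k\}$ generated by (3.1). Then the whole sequence converges to $X^*$, which is a critical point of (1.1).*

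*Proof.* By Lemma 3.3, $X^*$ is critical, $s_k\to0$, and $r_k:=\mathcal M(X^k)-\mathcal M(X^*)\downarrow0$. Take $\varepsilon,\eta,\varphi$ from Definition 2.2, and consider only indices $k\ge1$ so large that $r_k<\eta$. Then $\psi_k:=\frac ba\varphi(r_k)\downarrow0$. Define

$$
V_k:=\|X^k-X^*\|+s_k+\psi_k.\tag{3.7}
$$

Since $X^*$ is an accumulation point, $\liminf_kV_k=0$. We claim that

$$
V_k<\varepsilon\quad\Longrightarrow\quad V_{k+1}\le V_k.\tag{3.8}
$$

Let $V_k<\varepsilon$. If $r_k>0$, then (2.2) applies at $X^k$, and with (3.5) it gives $bs_k\varphi'(r_k)\ge1$. By (3.6) and the concavity of $\varphi$,

$$
s_{k+1}^2\le\frac{r_k-r_{k+1}}a\le\frac ba\,s_k\,\varphi'(r_k)(r_k-r_{k+1})\le s_k(\psi_k-\psi_{k+1}).
$$

The arithmetic–geometric mean inequality yields

$$
2s_{k+1}\le s_k+\psi_k-\psi_{k+1}.\tag{3.9}
$$

This also holds if $r_k=0$, since then $s_{k+1}=0$ by (3.6). The triangle inequality now gives

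$$
V_{k+1}\le\|X^k-X^*\|+2s_{k+1}+\psi_{k+1}\le V_k,
$$

which proves (3.8).

Some $V_k$ is below $\varepsilon$, and by (3.8) the sequence $\{V_k\}$ is nonincreasing from that index on. Its lower limit is zero, so $\|X^k-X^*\|\le V_k\to0$. □

The proof of the main theorem is complete. For completeness, we also recover the finite length property and the rates of [1, Theorem 3.5], which are of the type introduced in [4].

**Theorem 3.5** (Finite length and convergence rate). *Under the hypotheses of Theorem 3.4, $\sum_ks_k<\infty$. If moreover $\varphi(t)=ct^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$, then:*

(i) *for $\theta=0$, the sequence $\{X^k\}$ is eventually constant;*

(ii) *for $0<\theta\le\frac12$, $\|X^k-X^*\|=O(\tau^k)$ for some $\tau\in(0,1)$;*

(iii) *for $\frac12<\theta<1$, $\|X^k-X^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.*

*Proof.* All estimates below are for sufficiently large $k$. Put $W_k:=s_k+\psi_k\to0$. Then (3.9) reads $s_{k+1}\le W_k-W_{k+1}$, so

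$$
\|X^k-X^*\|\le\sum_{j>k}s_j\le W_k.
$$

This proves finite length, and it remains to estimate $W_k$.

If some $r_k$ vanishes, the sequence is eventually constant by (3.6), and (i)–(iii) hold. Otherwise, (2.2) and (3.5) give $r_k^\theta\le bc(1-\theta)s_k$. For $\theta=0$ this contradicts $s_k\to0$, which proves (i).

For $\theta>0$ it gives $\psi_k=O(s_k^{(1-\theta)/\theta})$. Hence $W_k=O(s_k^{1/q})$ with $q:=\max\{1,\theta/(1-\theta)\}$, and there is $\kappa>0$ such that

$$
\kappa W_k^q\le s_k\le W_{k-1}-W_k.\tag{3.10}
$$

If $\theta\le\frac12$, then $q=1$ and $W_k\le W_{k-1}/(1+\kappa)$, which proves (ii).

If $\theta>\frac12$, then $q>1$ and $u_k:=W_k^{1-q}\to\infty$. By (3.10), $W_{k-1}\ge W_k(1+\kappa/u_k)$, so

$$
u_k-u_{k-1}\ge u_k\big[1-(1+\kappa/u_k)^{1-q}\big]\longrightarrow\kappa(q-1)>0.
$$

Thus $u_k$ grows at least linearly, and $W_k=O(k^{-1/(q-1)})$. Since $1/(q-1)=(1-\theta)/(2\theta-1)$, this proves (iii). □

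**Remark 3.6.** The KŁ property is a hypothesis both in [1, Theorem 3.4] and here. Known results, which the proofs above do not use, show that it holds for (1.1) for every $p\in(0,1)$. The singular values, $\mathcal L$ and $\mathcal H$ are semialgebraic, and $t^p=\exp(p\log t)$ for $t>0$. Hence $\mathcal M$ is definable in the real exponential field, which is o-minimal [13]. Every proper lower semicontinuous function definable in an o-minimal structure is a KŁ function; see [14] and [5, Section 4.3].

### 3.3. Comparison with earlier proofs

The first display in the proof of Lemma 3.2 identifies (3.1) with the proximal alternating method of [5]. Both standard routes therefore apply to APGP, and the table shows what replaces their steps.

| Task | Capture proof [5] | Uniformization proof [1, 9] | Present proof |
|---|---|---|---|
| Subgradient bound | Blockwise optimality and calculus rules for $\partial$ | Blockwise optimality and calculus rules for $\partial$ | Gradient of $E_k$ |
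| Limit of the values and criticality | Blockwise limits, then closedness of $\partial$ | Blockwise limits, then closedness of $\partial$ | One limit in (3.4) |
| Staying where (2.2) holds | Restart and induction on partial sums | Compact set of accumulation points and uniformized KŁ lemma | Implication (3.8) |
| Convergence | Finite length, then Cauchy criterion | Finite length, then Cauchy criterion | The same implication (3.8) |

No generality is lost. The formulas for $\mathcal F$ and $\mathcal H$ were used only for lower semicontinuity, existence of the iterates and boundedness. The proof thus applies to sequences (3.1) with any proper lower semicontinuous regularizers for which $\mathcal M$ is bounded below and coercive, as in [1, Assumption 3.1]. If $\mathcal M(X^0)=\infty$, one starts at $X^1$.

Moreover, the argument from (3.7) onward uses only sufficient decrease, the subgradient bound, and an accumulation point at which the values converge and the KŁ property holds. These are the hypotheses of the abstract convergence theorem [6, Theorem 2.9], so (3.8) also replaces the capture lemma behind that theorem.

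## 4. Conclusion

The convergence of APGP follows from two facts: each iterate minimizes $\mathcal M+E_k$, and $V_k$ cannot increase once it is below the radius of the KŁ neighborhood. The first produces a critical accumulation point, and the second forces the whole sequence to converge to it. This proves the main theorem of [1] at full strength, directly from the definitions.
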